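# The Traceless Hessian Approach to GD Convergence: Two-Layer Networks at One Parameter per Sample

Claude

*Autonomous unpublished manuscript*

## 1 Overview

We prove that gradient descent (GD) on a two-layer cosine network fits $D$ arbitrary labels, to any fixed accuracy, with $(1+\varepsilon)D$ parameters **in total**. Both layers are trained, nothing is frozen, and almost every starting point of bounded objective value works.

The network has $M$ inputs and $M'$ hidden neurons. The inputs are random, $M\ll D\ll M^2$, and $\mathcal E$ is the sum of squared errors.

Edmonds (*The Gradient Independence Approach to GD Convergence*, working notes v3, 2026) identifies two-layer, all-layer, discrete GD at $\Theta(D)$ parameters as open. Those notes single out Fourier readouts and ask for a property of the Khatri–Rao Jacobian that survives every non-lazy movement of the weights. An eigenvalue floor cannot hold everywhere, because neurons can coincide. We find a property that does: the kernel of the Jacobian is *isotropic*. For Fourier neurons, and a few others, this turns a large training error into negative curvature.

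$$\boxed{\text{Traceless Hessian blocks}}+\boxed{\text{Kernel isotropy}}\xrightarrow{\S6}\boxed{\text{Negative curvature}}\xrightarrow{\S7,\ \S8}\boxed{\mathcal E\le\delta D}$$

In the table, $\varepsilon,\delta>0$ are arbitrary constants.

| Result | Activation | Width |
|---|---|---|
| Every local minimum with moderate weights has $\mathcal E\le\delta D$ (Theorem 9) | cos, sin, erf, Gaussian, smoothed ReLU | $MM'\ge(1+\varepsilon)D$ |
| Lightly regularised GD converges to a point with $\mathcal E\le\delta D$ (Theorem 10) | cos | $MM'\ge(1+\varepsilon)D$ |
| Strict local minima with moderate weights and $\mathcal E=\Omega(D)$ exist (Theorem 12) | cos | $MM'\approx(1-\varepsilon)D$ |

**What is new.** Earlier guarantees for such networks lose a power or a logarithm of $D$, or keep the weights near a specially prepared start (§10). Ours are global, and the landscape threshold has the sharp constant 1.

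**Scope.** The mean squared error is arbitrarily small; we do not prove that it is zero. The GD theorem uses a regulariser with arbitrarily small coefficients. Section 11 lists the limitations.

## 2 Setup and Notation

Network: $\hat y_d=M'^{-1/2}\sum_{j=1}^{M'}\beta_j\,\varphi(\mathbf w_j^T\mathbf x_d)$, with every $\beta_j\in\mathbb R$ and $\mathbf w_j\in\mathbb R^M$ trainable.

- $\mathbf x_1,\dots,\mathbf x_D$ are independent and uniform on the unit sphere of $\mathbb R^M$. They are the columns of $\mathbf X$, and the $\mathbf w_j^T$ are the rows of $\mathbf W$.
- $z_{jd}=\mathbf w_j^T\mathbf x_d$, $\ e_d=\hat y_d-y_d$ and $\mathcal E=\sum_de_d^2$.
- Labels are *$A$-bounded* if $\frac1D\sum_dy_d^4\le A^4$. They may depend on $\mathbf X$ in any way.
- $m=D/M$. We assume $m\to\infty$ and $m/M\to0$. "Whp" means with probability tending to one over $\mathbf X$. Constants in $O(\cdot)$ and $o(\cdot)$ may depend on fixed parameters.
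- $\mathbf Q_d=\mathbf x_d\mathbf x_d^T-\mathbf I/M$. For $\mathbf c\in\mathbb R^D$, the matrix $\mathbf B(\mathbf c)=m^{-1/2}\sum_dc_d\mathbf Q_d$ is traceless.
- For an array $s\in\mathbb R^{n\times D}$ with columns $\mathbf s_d$, the Khatri–Rao matrix $\mathbf Y(s)\in\mathbb R^{nM\times D}$ has columns $m^{-1/2}\mathbf s_d\otimes\mathbf x_d$.
- $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator (or Euclidean), Frobenius and nuclear norms.

The sequence of sizes is arbitrary. Hence Theorems 9 and 10 also hold with probability $0.99$ whenever $CM\le D\le M^2/C$, where $C$ depends on their fixed parameters. This includes $M'\asymp M\asymp\sqrt D$.

**Known tools.**

**(T1)** A function $F$ of the inputs that is 1-Lipschitz in $\|\mathbf X\|_F$ satisfies $\mathbb P(|F-\mathbb EF|>t)\le2\exp(-c_0Mt^2)$, with $c_0$ universal (Ledoux, *The Concentration of Measure Phenomenon*, Ch. 5).

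**(T2)** For fixed $\mathbf c$, $\ \mathbb E\|\sum_dc_d\mathbf Q_d\|\le C(\|\mathbf c\|/\sqrt M+\|\mathbf c\|_\infty)$. This is Bernstein's inequality on a $\frac14$-net of the sphere, since $\mathbf u^T\mathbf Q_d\mathbf u$ has subexponential norm $O(1/M)$ for unit $\mathbf u$. Taking all $c_d=1$ gives $\|\mathbf X\|^2\le4m$ whp.

**(T3)** Whp the Gram matrix of the $\mathbf Q_d$ is within $O(\sqrt D/M)$ of $\mathbf I$ in operator norm (Bandeira, Maillard, Mendelson and Paquette, arXiv:2307.01181, Lemma 2.1). So whp $\|\mathbf B(\mathbf c)\|_F\le2\|\mathbf c\|/\sqrt m$ for all $\mathbf c$.

**(T4)** Let $\mathbf V$ be an $M\times M$ GOE matrix with off-diagonal variance $1/M$. For any symmetric $\mathbf B_0$, the expected number of eigenvalues of $\mathbf B_0+\mathbf V$ in an interval of length $\ell$ is at most $CM\ell$ (Aizenman, Peled, Schenker, Shamis and Sodin, arXiv:1509.01799, Theorem 1).

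## 3 Architecture Analysis: Which Activations Give Traceless Blocks

**Definition 1 (Admissible Activation).** *A non-affine $\varphi$ is admissible if $\varphi',\varphi'',\varphi'''$ are bounded and, for some constants $a,b$,*
$$\varphi''(z)=a\,\varphi(z)+b\,z\,\varphi'(z).$$

Such a function is analytic, so the zeros of $\varphi''$ are isolated.

| $\varphi(z)$ | $\cos z,\ \sin z$ | $\operatorname{erf}z$ | $e^{-z^2/2}$ | smoothed ReLU $\mathbb E(z+G)_+$, $G\sim\mathcal N(0,1)$ |
|---|---|---|---|---|
| $(a,b)$ | $(-1,0)$ | $(0,-2)$ | $(-1,-1)$ | $(1,-1)$ |

**Definition 2 (Moderate Neurons, Spread Vectors).** *Neuron $j$ is $A$-moderate if $|\beta_j|\le A$ and $1/A\le\|\mathbf w_j\|/\sqrt M\le A$. For $\varphi=\cos$, the lower bound on $\|\mathbf w_j\|$ is dropped. A vector in $\mathbb R^D$ is $\gamma$-spread if at least $\gamma D$ of its entries have absolute value at least $\gamma$.*

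**Lemma 3 (Trace Identity).** *Let $\varphi$ be admissible, $M'\ge m$ and $\lambda=\sqrt{m/M'}$. Select any $n$ neurons and put*
$$s_{jd}=\varphi'(z_{jd}),\qquad c_{jd}=e_d\varphi''(z_{jd}),\qquad\mathbf c_j=(c_{jd})_d,\qquad\mathbf Y=\mathbf Y\big((\beta_js_{jd})\big).$$
*The Hessian of $\mathcal E$ in the incoming weights of these neurons satisfies*
$$\frac1{2\lambda}\nabla^2\mathcal E\ \preceq\ \mathbf H:=\mathbf Y\mathbf Y^T+\bigoplus_j\big(\beta_j\mathbf B(\mathbf c_j)+\rho_j\mathbf I\big),\tag{1}$$
*where*
$$\rho_j=\frac1{2\lambda M}\big(a\,\beta_j\partial_{\beta_j}\mathcal E+b\,\mathbf w_j^T\nabla_{\mathbf w_j}\mathcal E\big).\tag{2}$$

*Proof.* Differentiating twice gives
$$\tfrac12\nabla^2\mathcal E=\lambda^2\mathbf Y\mathbf Y^T+\bigoplus_jM'^{-1/2}\beta_j\sum_dc_{jd}\mathbf x_d\mathbf x_d^T.$$
Write $\mathbf x_d\mathbf x_d^T=\mathbf Q_d+\mathbf I/M$ and use $\lambda\le1$. This gives (1) with $\rho_j=\beta_j\sum_dc_{jd}/(M\sqrt m)$. Substituting the differential equation for $\varphi''$ gives (2). $\square$

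Positive shifts $\rho_j$ could stabilise a bad critical point. By (2), training both layers makes every shift vanish at every critical point of $\mathcal E$.

## 4 Spectra of the Blocks (No Atoms)

The coefficients $\mathbf c_j$ depend on the inputs in an uncontrolled way, so we need estimates that hold for all coefficients at once. The next lemma supplies the union bounds.

**Lemma 4 (Boosting).** *Fix $T$. Consider $\exp(O(D))$ deterministic triples $(J,\mathbf c,\mathcal G)$, where $J\subseteq[D]$, $|c_d|\le T$ on $J$, and $\mathcal G$ is a Borel set of symmetric matrices. Suppose that $\mathbb P(\mathbf B(\mathbf c)\in\mathcal G)\ge\frac34$ conditionally on any values of the inputs outside $J$. Then whp every triple satisfies*
$$\operatorname{dist}_F(\mathbf B(\mathbf c),\mathcal G)=O(\sqrt m)=o(\sqrt M).$$

*Proof.* Condition on the inputs outside $J$. Let $\mathcal X$ be the set of values of the submatrix $\mathbf X_J$ for which $\mathbf B(\mathbf c)\in\mathcal G$ and $\|\mathbf X_J\|^2\le4m$. For large $M$ it has probability at least $\frac12$.

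By (T1), the Frobenius distance from $\mathbf X_J$ to $\mathcal X$ has mean $O(M^{-1/2})$. It therefore exceeds $R\sqrt m$ with probability at most $2\exp(-c_0R^2D/4)$. A large constant $R$ beats the union bound.

Finally, if $\mathbf X_J$ and $\mathbf X_J'$ both have norm at most $2\sqrt m$, replacing one by the other changes $\mathbf B(\mathbf c)$ by at most $4T\|\mathbf X_J-\mathbf X_J'\|_F$ in Frobenius norm. $\square$

**Lemma 5 (No Atoms).** *Fix $\gamma,\xi\in(0,1)$ and $S\ge1$. There is $\tau\in(0,1)$ such that the following holds whp. For every $\gamma$-spread $\mathbf c$ with $\|\mathbf c\|^2\le S^2D$, every interval of length $2\tau$ contains at most $\xi M$ eigenvalues of $\mathbf B(\mathbf c)$.*

*Proof.* **One vector.** Fix such a $\mathbf c$ and a centre $\rho\in\mathbb R$. Put $T=S\sqrt{2/\gamma}$ and $J=\{d:\gamma\le|c_d|\le T\}$, so that $|J|\ge\gamma D/2$. Condition on the inputs outside $J$. Define
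$$\Phi(\mathbf B)=\frac{4\tau}M\operatorname{Im}\operatorname{tr}(\mathbf B-\rho-4i\tau)^{-1}=\frac1M\sum_l\frac{16\tau^2}{(\lambda_l(\mathbf B)-\rho)^2+16\tau^2}.$$
Its third derivative in a direction $\mathbf E$ is at most $6(4\tau)^{-3}\|\mathbf E\|_F^3/M$ in absolute value.

Let $\mathbf V^0$ be the traceless part of the matrix $\mathbf V$ in (T4). The centred traceless matrices $\mathbf Q_d$ and $\mathbf V^0/\sqrt{M+2}$ have the same covariance: against a traceless symmetric $\mathbf U$, both have variance $2\|\mathbf U\|_F^2/(M(M+2))$. Their Frobenius norms have bounded third moments.

Replace the $\mathbf Q_d$ with $d\in J$, one at a time, by independent copies of $\mathbf V^0/\sqrt{M+2}$. By Taylor's theorem, $\mathbb E\Phi$ changes in total by $O(Dm^{-3/2}/M)=o(1)$.

The resulting matrix has the law of $\mathbf B_0+\sigma\mathbf V^0$, with $\mathbf B_0$ fixed and $\gamma^3/3\le\sigma^2\le S^2$. Restoring the trace of $\mathbf V$ shifts the spectrum by $O(1/M)$ in expectation. So (T4) gives
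$$\mathbb E\Phi(\mathbf B(\mathbf c))\le C\tau\gamma^{-3/2}+o(1).$$
Choose $\tau$ to make this at most $\xi/16$. Let $\mathcal G_\rho$ be the set of matrices with at most $\xi M/2$ eigenvalues in $[\rho-4\tau,\rho+4\tau]$. The number of such eigenvalues is at most $2M\Phi$, so $\mathbf B(\mathbf c)\in\mathcal G_\rho$ with probability at least $\frac34$.

**All vectors.** Apply Lemma 4 to a $\xi'\sqrt D$-net of the allowed vectors, and to the centres $\rho\in\tau\mathbb Z$ with $|\rho|\le2S\sqrt M+3$. By (T3), whp every allowed $\mathbf B(\mathbf c)$ is within $3\xi'\sqrt M$ of each $\mathcal G_\rho$.

By the Hoffman–Wielandt inequality, such a perturbation moves at most $9\xi'^2M/(4\tau^2)$ eigenvalues by more than $2\tau$. For small $\xi'$, each interval $[\rho-2\tau,\rho+2\tau]$ thus contains at most $\xi M$ eigenvalues. Since $\|\mathbf B(\mathbf c)\|\le2S\sqrt M$, every interval of length $2\tau$ that meets the spectrum lies inside one of these. $\square$

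## 5 Kernel Isotropy (Uniform over All Weights)

The matrix $(\mathbf I+\mathbf Y\mathbf Y^T)^{-1}$ is a soft projection onto $\ker\mathbf Y^T$, the weight changes that leave the outputs fixed to first order. We show that it is nearly orthogonal to the traceless blocks. This holds even if an adversary sees the inputs and then chooses every gradient entry.

**Theorem 6 (Kernel Isotropy).** *Fix $S\ge1$ and $\xi>0$, and let $n\le3m$. Whp, for all arrays $s,c\in\mathbb R^{n\times D}$ with*
$$|s_{jd}|\le S,\qquad\sum_d\max_jc_{jd}^2\le S^2D,\tag{3}$$
*the matrices $\mathbf Z=(\mathbf I+\mathbf Y(s)\mathbf Y(s)^T)^{-1}$ and $\mathbf B=\bigoplus_j\mathbf B(\mathbf c_j)$ satisfy $|\operatorname{tr}(\mathbf Z\mathbf B)|\le\xi D$.*

*Proof.* For $J\subseteq[D]$, let $\mathbf Z_J$ be $\mathbf Z$ computed without the columns in $J$. Let $\mathbf B_J$ be $\mathbf B$ computed from only the terms in $J$. Then $\|\mathbf Z_J\|_F\le2\sqrt D$, and $\|\mathbf B_J\|_F\le4S\sqrt D$ by (T3).

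**Step 1: $\operatorname{tr}(\mathbf Z_J\mathbf B_J)=o(D)$, uniformly in $J,s,c$.** Fix $J,s,c$ and condition on $\mathbf X_J$, which fixes $\mathbf B_J$. The law of the remaining inputs is rotation invariant, so each $M\times M$ block of $\mathbb E\mathbf Z_J$ is a multiple of $\mathbf I$. The blocks of $\mathbf B_J$ are traceless. Hence the trace has mean zero.

The map $\mathbf Y\mapsto\mathbf Z$ is 1-Lipschitz in Frobenius norm, because its derivative in direction $\mathbf E$ is $-\mathbf Z(\mathbf E\mathbf Y^T+\mathbf Y\mathbf E^T)\mathbf Z$ and $\|\mathbf Z\mathbf Y\|\le\frac12$. The map $\mathbf X\mapsto\mathbf Y(s)$ is $2S$-Lipschitz. So (T1) gives, for fixed $\xi'>0$,
$$\mathbb P\big(|\operatorname{tr}(\mathbf Z_J\mathbf B_J)|>\xi'\sqrt D\,\|\mathbf B_J\|_F\big)\le2\exp\big(-c_0\xi'^2MD/(4S^2)\big).$$

The allowed arrays have Frobenius $\xi'\sqrt{nD}$-nets of size $\exp(O(nD))$. Because $n=o(M)$, a union bound covers both nets and all $J$. Moving to the nets changes $\mathbf Z_J$ by at most $2\xi'\sqrt D$ and $\mathbf B_J$ by at most $4\xi'\sqrt D$. So whp all the traces are $O(S\xi'D)$, and $\xi'$ is arbitrary.

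**Step 2: small groups give small blocks.** Fix an integer $k$. By (T2), each $\mathbf v\in\{0,\pm1\}^D$ with at most $2D/k$ nonzero entries satisfies $\|\mathbf B(\mathbf v)\|\le C/\sqrt k$ with probability at least $\frac34$, for large $M$. Here $C$ is universal.

By Lemma 4, whp all these matrices lie within Frobenius distance $o(\sqrt M)$ of the operator-norm ball of radius $C/\sqrt k$. By convexity, the same holds for all $\mathbf v\in[-1,1]^D$ with at most $2D/k$ nonzero entries.

**Step 3: partition the sample.** Fix $T\ge1$. Given $c$, let $J_0=\{d:\max_j|c_{jd}|>T\}$, so $|J_0|\le S^2D/T^2$. Split the other indices into sets $J_1,\dots,J_k$ of size at most $2D/k$. With $\mathbf E_i=\mathbf Z_{J_i}-\mathbf Z$,
$$\operatorname{tr}(\mathbf Z\mathbf B)=\sum_{i=0}^k\operatorname{tr}(\mathbf Z_{J_i}\mathbf B_{J_i})-\sum_{i=0}^k\operatorname{tr}(\mathbf E_i\mathbf B_{J_i}).$$
The first sum is $o(D)$ by Step 1. For the second, note that $0\preceq\mathbf E_i\preceq\mathbf I$ and $\operatorname{rank}\mathbf E_i\le|J_i|$. Cauchy–Schwarz bounds the term $i=0$ by $4S^2D/T$.

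For $i\ge1$, Step 2 writes $\mathbf B_{J_i}$ as a matrix of operator norm at most $CT/\sqrt k$ plus a matrix of Frobenius norm $o(\sqrt{nM})=o(\sqrt D)$. That term is therefore at most $2CTD/k^{3/2}+o(D)$. Altogether,
$$|\operatorname{tr}(\mathbf Z\mathbf B)|\le\big(4S^2/T+2CT/\sqrt k+o(1)\big)D.$$
Choose $T$ large, and then $k$. $\square$

## 6 Proved: Kernel Isotropy Implies Negative Curvature

A positive semidefinite matrix whose trace on a subspace is nearly zero must nearly annihilate that subspace. Theorem 6 makes the trace small, while Lemma 5 forbids the annihilation.

**Theorem 7 (Negative Curvature).** *Fix $\varepsilon,\gamma\in(0,1)$ and $S\ge1$, and let $n=\lceil(1+\varepsilon)m\rceil$. There is $\zeta=\zeta(\varepsilon,\gamma,S)>0$ such that, for each fixed $K\ge1$, the following holds whp. The matrix $\mathbf H$ defined in (1) has a negative eigenvalue for all $s,c,\beta,\rho$ such that (3) holds, every $\mathbf c_j$ is $\gamma$-spread, and*
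$$0<|\beta_j|\le K,\qquad\rho_j\le\zeta\min(1,\beta_j^2).$$

*Proof.* Take $\tau$ from Lemma 5 with $\xi=\varepsilon/6$, and set $\zeta=(\tau\varepsilon/(17S))^2$. Suppose $\mathbf H\succeq0$. Define
$$\mathbf N=\mathbf H-\mathbf Y\mathbf Y^T,\qquad\boldsymbol\Lambda=\bigoplus_j\beta_j^{-1}\mathbf I,\qquad\mathbf Z=(\mathbf I+\zeta^{-1}\mathbf Y\mathbf Y^T)^{-1}.$$
We estimate $\|\boldsymbol\Lambda\mathbf N\mathbf Z^{1/2}\|_*$ in two ways, using $nM\le3D$.

**Lower bound.** Each block of $\boldsymbol\Lambda\mathbf N$ is a scalar shift of $\mathbf B(\mathbf c_j)$. By Lemma 5, at most $\varepsilon D/2$ eigenvalues of $\boldsymbol\Lambda\mathbf N$ lie in $[-\tau,\tau]$. The matrix $\mathbf Z$ is the identity on $\ker\mathbf Y^T$, which has dimension at least $nM-D\ge\varepsilon D$.

Intersecting this kernel with the span of the remaining eigenvectors leaves dimension at least $\varepsilon D/2$. On that subspace $\|\boldsymbol\Lambda\mathbf N\mathbf Z^{1/2}\mathbf u\|\ge\tau\|\mathbf u\|$. Hence
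$$\|\boldsymbol\Lambda\mathbf N\mathbf Z^{1/2}\|_*\ge\tau\varepsilon D/2.\tag{4}$$

**Upper bound.** We have $\|\boldsymbol\Lambda\mathbf Y\|_F^2\le S^2nM\le3S^2D$. Since $\mathbf Y$ has $D$ columns, $\|\mathbf Y^T\mathbf Z^{1/2}\|_F^2\le\zeta D$. Since the $\mathbf B(\mathbf c_j)$ are traceless,
$$\operatorname{tr}(\boldsymbol\Lambda\mathbf H\boldsymbol\Lambda)=\|\boldsymbol\Lambda\mathbf Y\|_F^2+M\sum_j\rho_j/\beta_j^2\le6S^2D.$$
Apply Theorem 6, with bound $\zeta^{-1/2}KS$ and accuracy $\zeta$, to the arrays $(\zeta^{-1/2}\beta_js_{jd})$ and $(\beta_jc_{jd})$. The three parts of $\mathbf H$ then give
$$\operatorname{tr}(\mathbf Z\mathbf H)\le\zeta D+\zeta D+\zeta nM\le5\zeta D.$$
Now factor
$$\boldsymbol\Lambda\mathbf N\mathbf Z^{1/2}=(\boldsymbol\Lambda\mathbf H^{1/2})(\mathbf H^{1/2}\mathbf Z^{1/2})-(\boldsymbol\Lambda\mathbf Y)(\mathbf Y^T\mathbf Z^{1/2}).$$
The nuclear norm of a product is at most the product of the Frobenius norms. So
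$$\|\boldsymbol\Lambda\mathbf N\mathbf Z^{1/2}\|_*\le(\sqrt{30}+\sqrt3)S\sqrt\zeta\,D<\tau\varepsilon D/2,$$
which contradicts (4). $\square$

Section 8 relies on the fact that $\zeta$ does not depend on $K$.

## 7 Proved: No Bad Local Minima with Moderate Weights

**Lemma 8 (Large Error Gives Spread Coefficients).** *Fix an admissible $\varphi$, $\delta\in(0,1)$ and $A,A_1\ge1$. There is $\gamma\in(0,1)$ such that the following holds whp. If the labels are $A$-bounded and*
$$\delta D\le\mathcal E\le A^2D,\qquad\mathbf e^T\hat{\mathbf y}\le\delta D/2,$$
*then $\mathbf c_j=(e_d\varphi''(z_{jd}))_d$ is $\gamma$-spread for every $A_1$-moderate neuron $j$. For $\varphi=\cos$, $\gamma$ does not depend on $A_1$.*

*Proof.* **Residuals.** We have $-\mathbf e^T\mathbf y=\mathcal E-\mathbf e^T\hat{\mathbf y}\ge\delta D/2$. Let $J=\{d:|e_d|\ge\delta/(4A)\}$. Indices outside $J$ contribute at most $\delta D/4$. By Hölder's inequality, those in $J$ contribute at most $A^2D^{3/4}|J|^{1/4}$. So at least $\kappa D$ residuals have size at least $\kappa$, where $\kappa=(\delta/(4A^2))^4$.

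**One weight vector.** For a unit vector $\mathbf u$ and $M\ge3$, the variable $\sqrt M\,\mathbf u^T\mathbf x_1$ has variance 1. Its density is symmetric, at most 1, and nonincreasing on $[0,\infty)$. For moderate $\mathbf w$ and any $R>0$, it follows that
$$\mathbb P\big(|\varphi''(\mathbf w^T\mathbf x_1)|\le2t\big)\le A_1^2/R^2+A_1\operatorname{Leb}\{|z|\le R:|\varphi''(z)|\le2t\}.$$
Choosing $R$ and then $t\in(0,\frac12)$ makes this at most $\kappa/4$.

For the cosine, the probability is at most $4t$ for every $\mathbf w$, so $t=\kappa/16$ works. Indeed, the set $\{|\cos z|\le2t\}$ meets each $[k\pi,(k+1)\pi]$ in a central interval of length at most $2\pi t$. By monotonicity of the density, this interval carries at most a $4t$ fraction of the mass of $[k\pi,(k+1)\pi]$.

**All weight vectors.** The function $\psi=\min\{1,(2-|\varphi''|/t)_+\}$ is Lipschitz. Symmetrisation and the contraction inequality give
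$$\mathbb E\sup_{\|\mathbf w\|\le A_1\sqrt M}\Big|\frac1D\sum_d\psi(\mathbf w^T\mathbf x_d)-\mathbb E\psi(\mathbf w^T\mathbf x_1)\Big|=O\big(\sqrt{M/D}\big)=o(1).$$
So whp every moderate neuron has $|\varphi''(z_{jd})|\ge t$ for all but $\kappa D/2$ indices. Take $\gamma=\kappa t$. $\square$

**Theorem 9 (Landscape at the Interpolation Threshold).** *Fix an admissible $\varphi$, $\varepsilon,\delta\in(0,1)$ and $A\ge1$. Whp the following holds for all widths and all $A$-bounded labels. Every local minimum of $\mathcal E$ in $(\boldsymbol\beta,\mathbf W)$ at which at least $(1+\varepsilon)D/M$ neurons are $A$-moderate satisfies*
$$\boxed{\mathcal E\le\delta D.}$$

*Proof.* Suppose $\mathcal E>\delta D$. Stationarity in $\boldsymbol\beta$ gives $\mathbf e^T\hat{\mathbf y}=0$, and hence $\mathcal E\le\|\mathbf y\|^2\le A^2D$. Select $n=\lceil(1+\varepsilon)m\rceil$ moderate neurons. Their vectors $\mathbf c_j$ are $\gamma$-spread by Lemma 8. Condition (3) holds with $S=\max(1,\|\varphi'\|_\infty,A\|\varphi''\|_\infty)$.

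Suppose a selected neuron has $\beta_j=0$. Moving $\mathbf w_j$ slightly then gives another local minimum with the same residuals. Stationarity in $\beta_j$ at these points shows that $\sum_de_d\varphi(\mathbf w^T\mathbf x_d)=0$ for all $\mathbf w$ near $\mathbf w_j$. Differentiating twice gives $\mathbf B(\mathbf c_j)=0$, contrary to Lemma 5.

So all selected $\beta_j$ are nonzero, and all $\rho_j$ vanish by (2). By Theorem 7 and (1), the Hessian has a negative eigenvalue, a contradiction. $\square$

## 8 Along the GD Trajectory

Now let $\varphi=\cos$. To keep neurons from dying or escaping to infinity, we train on
$$\mathcal L=\frac{\mathcal E}D+\frac1{M'}\sum_jp(\beta_j)+\frac\nu{MM'}\|\mathbf W\|_F^2,\qquad p(\beta)=|\beta|^\mu+|\beta|^{-\mu}-2\ge0.$$
For small $\mu$ we have $p(\beta)\approx\mu^2\log^2|\beta|$. So the regulariser acts as weight decay on $\mathbf W$ and on the log-magnitudes of the output weights. Write $\theta=(\boldsymbol\beta,\mathbf W)$.

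**Theorem 10 (GD at One Parameter per Sample).** *Fix $\varepsilon,\delta\in(0,1)$ and $A\ge1$. Fix $\mu>0$ small enough in terms of these, and then $\nu>0$ small enough. There is a constant $C$ such that whp the following hold for every $M'\ge(1+\varepsilon)D/M$ and all $A$-bounded labels.*

*(i) Let $\omega=(MM')^{-2-1/\mu}$. Every point with $\mathcal L<A$, $\|\nabla\mathcal L\|\le\omega$ and $\nabla^2\mathcal L\succeq-\omega\mathbf I$ has $\mathcal E\le\delta D$.*

*(ii) Let $0<\eta\le(MM')^{-C}$. For Lebesgue-almost every $\theta_0$ with $\mathcal L(\theta_0)<A$, the iteration $\theta_{t+1}=\theta_t-\eta\nabla\mathcal L(\theta_t)$ converges to a point with $\mathcal E\le\delta D$.*

*(iii) From every $\theta_0$ with $\mathcal L(\theta_0)<A$, GD supplemented by negative-curvature steps reaches $\mathcal E\le\delta D$ within $(MM')^C$ steps.*

*Proof.* **Constants.** Take $\gamma$ from Lemma 8; it depends only on $\delta$ and $A$. Take $\zeta=\zeta(\varepsilon/2,\gamma,A)$ from Theorem 7. Put $A'=6A/\varepsilon$ and $K=(A')^{1/\mu}$, and require
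$$\mu\le\min\Big(\frac\zeta{2A'},\frac\delta{4A}\Big),\qquad\nu\le\frac\zeta{4K^2}.$$
For large $M$, every point with $\mathcal L<A+1$ satisfies
$$|\beta_j|^{\pm1}\le(MM')^{1/\mu},\qquad\|\mathbf W\|_F^2\le(A+1)MM'/\nu.\tag{5}$$

**(i)** Suppose $\mathcal E>\delta D$. Let $q_j=\beta_jp'(\beta_j)=\mu(|\beta_j|^\mu-|\beta_j|^{-\mu})$. The gradient bound and (5) give
$$\Big|\frac1D\beta_j\partial_{\beta_j}\mathcal E+\frac{q_j}{M'}\Big|\le(MM')^{-2}.\tag{6}$$
Sum over $j$, using $\sum_j\beta_j\partial_{\beta_j}\mathcal E=2\mathbf e^T\hat{\mathbf y}$ and $|q_j|\le\mu(p(\beta_j)+2)$. This gives $\mathbf e^T\hat{\mathbf y}\le2\mu AD\le\delta D/2$. Also $\mathcal E\le AD$.

By Markov's inequality, at least $(1-\varepsilon/4)M'\ge(1+\varepsilon/2)m$ neurons satisfy
$$p(\beta_j)+\nu\|\mathbf w_j\|^2/M\le4A/\varepsilon.$$
Select $\lceil(1+\varepsilon/2)m\rceil$ of them. They have $1/K\le|\beta_j|\le K$ and are $A_1$-moderate for a constant $A_1$. By Lemma 8 their vectors $\mathbf c_j$ are $\gamma$-spread. Condition (3) holds with $S=A$.

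Restrict $\nabla^2\mathcal L+\omega\mathbf I\succeq0$ to their incoming weights and multiply by $D/(2\lambda)$. By (1), (2) and (6), the matrix $\mathbf H$ is positive semidefinite once its shifts are replaced by
$$\rho_j'=\lambda\Big(\frac{q_j}2+\nu+\frac1{MM'}\Big)\le\max(q_j,0)+2\nu.$$
If $|\beta_j|\le1$, then $q_j\le0$ and $\rho_j'\le2\nu\le\zeta\beta_j^2$. Otherwise $\rho_j'\le\mu A'+2\nu\le\zeta$. This contradicts Theorem 7.

**(ii)** By (5), the first three derivatives of $\mathcal L$ are bounded on $\{\mathcal L<A+1\}$ by some $L=(MM')^{O(1)}\ge1$. Let $\Omega=\{\mathcal L<A\}$ and $\eta\le1/(2L^2)$.

A segment of length at most $1/L$ that starts in $\Omega$ stays in $\{\mathcal L<A+1\}$. So Taylor's theorem shows that each GD step lowers $\mathcal L$ by at least $\frac\eta2\|\nabla\mathcal L\|^2$. The GD map therefore sends $\Omega$ into itself. Its derivative $\mathbf I-\eta\nabla^2\mathcal L$ is invertible there.

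We use two standard theorems.

- A GD sequence with this decrease, confined to a compact subset of an open set on which the objective is analytic, converges to a critical point (Łojasiewicz's theorem; Absil, Mahony and Andrews, SIAM J. Optim. 2005).
- For a $C^1$ self-map of an open set with invertible derivative, the starting points that converge to a linearly unstable fixed point form a null set (Lee, Panageas, Piliouras, Simchowitz, Jordan and Recht, arXiv:1710.07406, Theorem 2).

Compactness follows from (5). So for almost every $\theta_0\in\Omega$, the limit is a critical point with positive semidefinite Hessian. Part (i) applies to it.

**(iii)** If $\|\nabla\mathcal L\|>\omega$, take a GD step with $\eta=1/(2L^2)$. It lowers $\mathcal L$ by at least $\omega^2/(4L^2)$. Otherwise, if the Hessian has an eigenvalue below $-\omega$, move a distance $\omega/L$ along its eigenvector, signed so that the linear term is nonpositive. This lowers $\mathcal L$ by at least $\omega^3/(3L^2)$.

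Since $0\le\mathcal L<A$, within $4AL^2/\omega^3$ steps neither move is available, and (i) applies. $\square$

**Remark 11 (Standard Initialization).** Suppose $|y_d|\le1$ and all parameters start as independent $\mathcal N(0,1)$ variables. Then $\mathbb E\mathcal L(\theta_0)\le4$. So (ii) applies with probability at least $1-4/A$ over the initialization, and $A$ may be any constant.

## 9 Fundamental Limits

### 9.1 The constant 1 is sharp

**Theorem 12 (Traps Below the Threshold).** *Let $\varphi=\cos$, fix $\varepsilon\in(0,1)$, and suppose $m\ge\log M$ and $M'=\lfloor(1-\varepsilon)D/M\rfloor$. There are $A,\delta>0$, depending only on $\varepsilon$, such that the following holds with probability at least $0.9$ for large $M$. For some $A$-bounded labels, $\mathcal E$ has a strict local minimum at which all neurons are $A$-moderate and $\mathcal E\ge\delta D$.*

*Proof.* Write $n=M'$. The number of parameters is $P=n(M+1)\le(1-\varepsilon/2)D$. Let $\mathbf w_j$ be $\sigma\sqrt M$ times the $j$th coordinate vector, for a constant $\sigma$, and let $\beta_j=(-1)^j$.

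Index directions by $\mathbf v=(\mathbf U,\mathbf b)$, where $\dot{\mathbf w}_j$ is $-\beta_j$ times row $j$ of $\mathbf U$ and $\dot\beta_j=b_j/\sqrt M$. With $\mathbf G=\sqrt M\mathbf x$, the derivative of the output at $\mathbf x$ is $F_{\mathbf v}(\mathbf x)/\sqrt{nM}$, where
$$F_{\mathbf v}=\mathbf u^T\mathbf G+\sum_jb_j\cos(\sigma G_j),\qquad\mathbf u=\mathbf U^T\mathbf s,\qquad\mathbf s=(\sin(\sigma G_j))_{j\le n}.$$

**Step 1: a small-ball bound.** We claim that for each $\kappa>0$ there are $\sigma,t>0$ such that $\mathbb P(|F_{\mathbf v}|\le t)\le\kappa$ for all unit $\mathbf v$ and large $M$.

By rotation invariance in the last $M-n$ coordinates, the law of $F_{\mathbf v}$ is determined by the law of $G_1,\dots,G_{n+1}$. Since $n=o(M)$, that law is within $o(1)$ of standard Gaussian in total variation (Diaconis and Freedman, Ann. IHP 1987). We may therefore take $\mathbf G$ standard Gaussian.

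Let $\xi_j$ be independent, with variances bounded below and third absolute moments bounded above. For unit $\mathbf a$ and $0<h<1$,
$$\sup_z\mathbb P\Big(\Big|\sum_ja_j\xi_j-z\Big|\le h^2\Big)\le\max_j\sup_z\mathbb P(|\xi_j-z|\le h)+O(h).\tag{7}$$
To see this, condition on the other variables if some $|a_j|\ge h$, and use the Berry–Esseen theorem otherwise.

Choose $\sigma$ large and then $r$ small. Each of the following fails with probability at most $\kappa/4$.

- **(a)** $|\sum_jb_j\cos(\sigma G_j)-z|\ge r\|\mathbf b\|$, for any fixed $z$. This is (7).
- **(b)** $\|\mathbf u\|\ge r\|\mathbf U\|_F$. The ratio $\|\mathbf u\|^2/\|\mathbf U\|_F^2$ is a weighted average of terms $(\mathbf a^T\mathbf s)^2$ with unit $\mathbf a$. By (7), each term is below $2r^2$ with probability at most $\kappa/8$. Apply Markov's inequality to the total weight of such terms.
- **(c)** $|F_{\mathbf v}|\ge r\|\mathbf u\|$. Condition on $\sigma G_j\bmod2\pi$ for $j\le n$, which fixes $\mathbf u$ and the cosines. The coordinates of $\mathbf G$ remain independent, each Gaussian or discrete Gaussian with mesh $2\pi/\sigma$. Apply (7).

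If $\|\mathbf U\|_F\ge r^2$, then (b) and (c) give $|F_{\mathbf v}|\ge r^4$.

Otherwise $\|\mathbf b\|\ge\frac12$. The terms $\sin(\sigma G_j)G_i$ with distinct pairs $\{i,j\}$ are uncorrelated, so $\operatorname{Var}(\mathbf u^T\mathbf G)\le2r^4$. Use (a) with $z=-\mathbb E\,\mathbf u^T\mathbf G$, together with Chebyshev's inequality. This gives $|F_{\mathbf v}|\ge r/4$ except with probability $\kappa/4+32r^2$. The claim follows with $t=r^4/2$.

**Step 2: the Jacobian is well conditioned.** Suppose some unit $\mathbf v$ has $|F_{\mathbf v}(\mathbf x_d)|\le t$ on a set $J$ of at least $(1-\varepsilon/4)D$ indices. Then the polytope
$$\{\mathbf v':\|\mathbf v'\|_\infty\le1,\ |F_{\mathbf v'}(\mathbf x_d)|\le t\text{ for }d\in J\}$$
has a vertex of norm at least 1. This vertex is determined by $P$ active constraints. It satisfies the constraints of at least $\varepsilon D/4$ further inputs.

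There are at most $3^{D+P}2^D\le18^D$ choices of active constraints and further inputs. For each choice, the further inputs are independent of the vertex. So the event has probability at most $18^D\kappa^{\varepsilon D/4}$, which tends to zero for small $\kappa$. Hence whp
$$\frac1{nM}\sum_dF_{\mathbf v}(\mathbf x_d)^2\ge\frac{\varepsilon t^2}4\quad\text{for all unit }\mathbf v.\tag{8}$$

**Step 3: the labels.** Let $\boldsymbol\Pi$ project onto the orthogonal complement of the range of the Jacobian; its rank is at least $\varepsilon D/2$. Draw $\mathbf g\sim\mathcal N(0,\mathbf I_D)$, and set $\mathbf e=r_0\boldsymbol\Pi\mathbf g$ and $\mathbf y=\hat{\mathbf y}-\mathbf e$. Our point is then critical, and whp $\mathcal E\ge r_0^2\varepsilon D/4$.

Criticality gives $\sum_de_d\cos z_{jd}=0$ and $\sum_de_d\sin(z_{jd})\mathbf x_d=0$. So along a unit $\mathbf v$, half the Hessian differs from the left side of (8) by at most
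$$r_0n^{-1/2}\max_j\Big\|\sum_d(\boldsymbol\Pi\mathbf g)_d\cos(z_{jd})\mathbf Q_d\Big\|.$$
By Jensen's inequality and the contraction principle, each norm has $\mathbf g$-expectation at most $\mathbb E_{\mathbf g}\|\sum_dg_d\mathbf Q_d\|$. By (T2), this quantity has mean $O(\sqrt m+\sqrt{\log D})=O(\sqrt n)$. By (T3), each norm is 2-Lipschitz in $\mathbf g$, so the maximum over $j$ adds $O(\sqrt{\log n})$.

The difference is thus $O(r_0)$ with probability at least $0.98$. For small $r_0$ the Hessian is positive definite.

Finally, $\hat y_d$ is $\sigma\sqrt M$-Lipschitz in $\mathbf x_d$, and $|\mathbb E\hat y_d|\le1$. So $\mathbb Ey_d^4=O(1)$ by (T1). For large $A$, the labels are $A$-bounded with probability at least $0.98$. $\square$

### 9.2 The range $D\lesssim M^2$ is necessary

**Proposition 13 (Traps at Every Even Width).** *Suppose $D\ge M(M+1)$ and $M'$ is even. For any unit inputs and any $\mu,\nu>0$, there are labels in $[-1,1]$ for which $\mathcal L$ has a strict local minimum with $\mathcal L\le1$ and $\mathcal E\ge D/2$.*

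*Proof.* Let $\mathbf y$ be an extreme point of $\{\mathbf y\in[-1,1]^D:\sum_dy_d\mathbf x_d\mathbf x_d^T=0\}$. There are at most $D/2$ equations, so at least $D/2$ of its entries are $\pm1$. Taking the trace gives $\sum_dy_d=0$.

At $\mathbf W=0$ and $\beta_j=(-1)^j$, the outputs vanish and $\mathcal E$ is stationary with positive semidefinite Hessian. The regulariser vanishes there and is stationary with positive definite Hessian. $\square$

## 10 Related Work and Literature Positioning

**Convergence near initialization.** Oymak and Soltanolkotabi (arXiv:1902.04674) need order $D^2$ parameters and observe that order $D$ appears to suffice. Song, Ramezani-Kebrya, Pethick, Eftekhari and Cevher (NeurIPS 2021) reach $\tilde O(D^{3/2})$ with both layers trained. Daniely (2020) and Montanari and Zhong (arXiv:2007.12826) come within logarithmic factors of $D$, training the first layer. Bombari, Amani and Mondelli (arXiv:2205.10217) do so for deeper networks.

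A linear parameter count is also accessible by forcing laziness. One can centre and magnify the output (Chizat, Oyallon and Bach, NeurIPS 2019) and use the full Jacobian rank proved by Madden and Thrampoulidis (arXiv:2308.02001). Or one can constrain the weights near a mirrored start (Zhang et al., arXiv:2210.12001). Several of these results give zero error. None controls distant starting points.

**Global landscape results.**

| Work | Parameters | Restriction |
|---|---|---|
| Nguyen–Hein (arXiv:1704.08045) | about $MD$ | one neuron per sample |
| Soltanolkotabi–Javanmard–Lee (arXiv:1707.04926); Du–Lee (arXiv:1803.01206); Ge–Wang–Zhao (arXiv:1909.11837) | at least order $M\sqrt D\gg D$, for two layers in our range | quadratic activation |
| Soudry–Carmon (arXiv:1605.08361) | $D$ | differentiable minima only; randomly perturbed piecewise linear units; no convergence theorem |
| Theorems 9 and 10 | $(1+\varepsilon)D$ | see §11 |

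We know of no earlier theorem that gives small training error from almost every start, at a linear total parameter count, for a real two-layer network in this range.

**Borrowed ideas.** The focus on Fourier readouts and on uniform Khatri–Rao estimates comes from Edmonds's notes. Our cosine network is a Fourier readout with one coordinate frequency per neuron and trainable coefficients.

The per-neuron Hessian block appears in Fukumizu and Amari (Neural Networks 2000). Panigrahy, Rahimi, Sachdeva and Zhang (ITCS 2018) use Laplacian eigenfunctions to exclude local minima of a population loss, and Lemma 3 is a finite-sample relative of that argument. Montanari and Subag (arXiv:2306.13326) exploit a Wishart-plus-GOE Hessian for independent Gaussian equations. Lemma 5 uses Lindeberg's replacement method.

The new ingredients are Theorems 6 and 7, which need no randomness in the network.

## 11 What This Approach Proves and Does Not Prove

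**Proves**, for random inputs with $M\ll D\ll M^2$:

1. For every admissible activation, $(1+\varepsilon)D$ parameters exclude local minima with moderate weights and constant mean squared error, for all bounded labels at once.
2. For the cosine, the constant 1 in this statement is sharp.
3. At the same size, discrete GD on both layers of the lightly regularised cosine network reaches any fixed accuracy from almost every start of bounded objective value.

**Does not prove:**

1. **Exact interpolation.** Local minima with error $o(D)$ are not excluded.
2. **Convergence without a regulariser**, or GD convergence for the other admissible activations.
3. **A rate for plain GD.** The polynomial bound uses negative-curvature steps, and its degree depends on $\mu$.
4. **Edmonds's Conjecture C4.** We bypass the eigenvalue floor and do not establish it.
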